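# IMAGE DENOISING ON A REGULAR GRID: EDGES WITH MORE THAN TWO DERIVATIVES

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 62G05; Secondary 62G20, 11J54, 11P55.

*Key words and phrases.* edge, regular grid, pointwise estimation, adaptation, minimax rate, lattice points, circle method.

**Abstract.** A black-white image, whose edge is the graph of a function of Hölder smoothness $\gamma$, is observed at $n$ points of a regular $d$-dimensional grid with Gaussian noise of a fixed level. We study the resolution, that is, the distance from the edge at which the colour of a grid point can be recovered. For $d=2$ and $1<\gamma\le2$ it is known to agree, up to logarithms, with the random-design rate $n^{-\gamma/(\gamma+d-1)}$. We show that the picture changes at $\gamma=2$.

First, adaptation stops there in every dimension. One estimator is optimal up to a logarithm for all $1<\gamma\le2$, but no estimator which is optimal in this sense for $\gamma=2$ can gain a power of $n$, even on quadratic edges. Second, the random-design rate is unattainable for every known $\gamma>2$. The loss exceeds every power of $\log n$ for $d=2$, and it is a power of $n$ for $d\ge3$. Third, if $d$ exceeds an absolute constant and $2\le\gamma\le4$, the minimax resolution is $n^{-2\gamma/((d-1)\gamma+4)}$ up to a logarithmic factor. The last result rests on a sharp theorem about lattice points near a surface that passes through a lattice point.

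## 1. Introduction

Under a random or jittered design, an edge of smoothness $\gamma$ in dimension $d$ can be estimated at the rate $n^{-\gamma/(\gamma+d-1)}$, up to a logarithm. See Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995), and for later developments Li and Ghosal (2017) and Kim and Ohn (2026). Images, however, are usually recorded on a regular grid. There a horizontal edge can be moved by almost a grid step without changing the data.

Spokoiny (1997) observed that this obstacle disappears if one asks for the image only at the grid points; see also Polzehl and Spokoiny (2003). For $d=2$ and $1<\gamma\le2$, his adaptive procedure recovers a grid point whose distance from the edge is $n^{-\gamma/(\gamma+1)}$ times a logarithmic factor. The reason is arithmetic: a line through one grid point must pass close to others. Hall and Raimondo (1997, 1998) used related ideas for local linear approximation of boundaries on a grid. For $\gamma>2$, Spokoiny remarks that the class of windows would have to be modified. We know of no result on the resolution at grid points in that range.

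This paper treats $\gamma>2$, and the answer is not the expected one. No modification of the windows, and no other method, restores the random-design rate. An adaptive method cannot improve the exponent for $\gamma=2$ at all. When $\gamma\in[2,4]$ is known and the dimension is large, we find the rate that takes the place of the random-design rate. In the plane we prove that known smoothness does help. We also show that attaining the random-design exponent there would settle Heilbronn's problem on the fractional parts of $\alpha u^2$.

We consider the following model. Let $d\ge2$ and $s=d-1$, and write points as $(x,y)\in\mathbb R^s\times\mathbb R$. Let $1/\delta=n^{1/d}$ be an integer, and let $X_1,\dots,X_n$ be the points of $\delta\mathbb Z^d$ in $[-\frac12,\frac12)^d$. We observe
$$Y_i=f_g(X_i)+\xi_i,\qquad f_g(x,y)=\mathbf 1(y\le g(x)),$$
where the $\xi_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and $\sigma>0$ is fixed. The point of interest is the origin.

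For $\gamma>1$ put $l=\lceil\gamma\rceil-1$. The class $\Sigma(\gamma,L)$ consists of the functions on $[-\frac12,\frac12]^s$ whose derivatives of orders $0,\dots,l$ are bounded by $L$ and whose derivatives of order $l$ are $(\gamma-l)$-Hölder with constant $L$. In this class $|g(0)|$ is comparable to the distance from the origin to the edge. We write $\mathcal Q$ for the polynomials of degree at most two with coefficients bounded by a fixed, arbitrarily small $L_0>0$.

For a $\{0,1\}$-valued estimator $\tilde f$ and a class of edges $\mathcal G$, set
$$\mathcal R(\tilde f,\mathcal G,\psi)=\sup\{\boldsymbol P_g(\tilde f\ne f_g(0)):\ g\in\mathcal G,\ |g(0)|\ge\psi\}.$$
Fix a level $0<\varepsilon_0<\Phi(-1/(2\sigma))$, where $\Phi$ is the standard normal distribution function. Thus $\varepsilon_0$ is below the error probability attainable from a single observation. The *resolution* of $\tilde f$ and the *minimax resolution* are
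$$\psi(\tilde f,\mathcal G)=\inf\{\psi>0:\mathcal R(\tilde f,\mathcal G,\psi)\le\varepsilon_0\},\qquad \psi_n(\gamma)=\inf_{\tilde f}\psi(\tilde f,\Sigma(\gamma,L)).$$
We denote the random-design rate by $\varphi_n(\gamma)=n^{-\gamma/(\gamma+s)}$. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the distance to the nearest integer. Statistical statements hold for large $n$, with positive constants $c,C$ that do not depend on $n$ or on the estimator.

The paper is organized as follows. Section 2 describes two procedures, and Section 3 states the results. Section 4 proves the lattice point theorem behind the upper bounds. The lower bounds are proved in the Appendix.

## 2. Estimation procedures

Put $K=\lceil C_0\log n\rceil$. Both procedures use signed averages of at least $K$ observations. The index sets and the signs are determined by a bounded number of inequalities $|x|\le h$, $y\ge p(x)$ or $y\le p(x)$, where $p$ is a polynomial of bounded degree. Since $n$ hyperplanes cut a space of fixed dimension into polynomially many cells, there are at most $n^C$ such averages. The noise in any one of them reaches $1/2$ in modulus with probability at most $2e^{-K/(8\sigma^2)}$. For $C_0$ large, the event
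$$\mathcal A=\{\text{all these noise averages are less than }1/2\text{ in modulus}\}$$
therefore has probability at least $1-n^{-2}$.

We also use the theorems of Minkowski and van der Corput; see Cassels (1959). A compact symmetric convex body $S\subset\mathbb R^d$ contains at least $\operatorname{vol}(S)/(2^d\Delta)$ points of any lattice of covolume $\Delta$. It contains a nonzero point if this ratio is at least one.

### 2.1. Flat windows

Call a slab $S=\{|x|\le h,\ |y-b\cdot x|\le\eta\}$ admissible if it lies in the open cube and contains at least $2K$ grid points. Each admissible slab defines an upper and a lower window,
$$U=\{|x|\le h,\ y\ge b\cdot x-\eta\},\qquad V=\{|x|\le h,\ y\le b\cdot x+\eta\}.$$
Let $\bar Y_{U\cap V}$ be the mean of the observations in $U\cap V$. With $U$ and $V$ ranging independently over all upper and all lower windows, set
$$\hat f=\mathbf 1\Big(\min_U\max_V\bar Y_{U\cap V}>\tfrac12\Big).$$
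This estimator does not depend on $\gamma$ or $L$. It is a $d$-dimensional version of Spokoiny's idea, with the geometry of numbers in place of continued fractions.

**Proposition 2.1.** *If $1<\gamma\le2$ and $\psi=C(\log n/n)^{\gamma/(\gamma+s)}$ with $C$ large, then $\mathcal R(\hat f,\Sigma(\gamma,L),\psi)\le n^{-2}$.*

*Proof.* Any $U$ and $V$ share at least $K$ design points. Indeed, suppose that $U$ has the smaller $h$. Its slab lies in $U$, and of each pair $\pm z$ in this slab at least one point lies in $V$. The other case is symmetric.

Take $b=\nabla g(0)$, $\eta=\psi/3$ and $h=c\psi^{1/\gamma}$, so that $|g(x)-g(0)-b\cdot x|\le\psi/3$ for $|x|\le h$. This slab has volume of order $\psi^{1+s/\gamma}$, so it is admissible. If $g(0)\le-\psi$, then $f_g=0$ on its upper window, and $\hat f=0$ on $\mathcal A$. If $g(0)\ge\psi$, then $f_g=1$ on its lower window, and $\hat f=1$ on $\mathcal A$. □

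### 2.2. Curved windows

The second procedure uses $\gamma$, $L$ and a target value $\psi$. It is built from pairwise tests, in the manner of Birgé (1983). Let $c_1$ be the absolute constant of Theorem 3.4 below. Put $\eta=c_1\psi/2$ and $h=c\eta^{1/\gamma}$, where $c$ is so small that every $g\in\Sigma(\gamma,L)$ differs from its Taylor polynomial of degree $l$ at $0$ by less than $\eta$ on $|x|\le h$.

Let $p,q$ be such Taylor polynomials with $p(0)\le-\psi$ and $q(0)\ge\psi$. A design point $(x,y)$ with $|x|\le h$ *separates* them if $y$ lies between $p(x)$ and $q(x)$, at distance at least $\eta$ from both. Let $T_{p,q}$ be the mean of $\operatorname{sign}(q(x)-p(x))\,(Y_i-\frac12)$ over the separating points $X_i=(x,y)$, or $0$ if there are none. Set
$$\hat f_{\gamma,\psi}=\mathbf 1\Big(\min_p\max_qT_{p,q}>0\Big).$$

**Proposition 2.2.** *Suppose that for every convex combination $P$ of two Taylor polynomials with $P(0)=0$, and every polynomial $D$ of degree at most $l$ with $D(0)=1$, at least $K$ design points satisfy*
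$$|x|\le h,\qquad |y-P(x)|\le\eta,\qquad |D(x)|\ge c_1.\tag{2.1}$$
*Then $\mathcal R(\hat f_{\gamma,\psi},\Sigma(\gamma,L),\psi)\le n^{-2}$.*

*Proof.* Given $p$ and $q$, take
$$D=\frac{q-p}{q(0)-p(0)},\qquad P=p-p(0)D=q-q(0)D.$$
Where $|D(x)|\ge c_1$, the values $p(x)$ and $q(x)$ lie on opposite sides of $P(x)$, at distance at least $2\eta$ from it. Hence the points (2.1) separate $p$ and $q$.

If $p$ is the Taylor polynomial of the true edge, then $\boldsymbol ET_{p,q}=-1/2$ for all $q$. If $q$ is, then $\boldsymbol ET_{p,q}=1/2$ for all $p$. In both cases the estimator is correct on $\mathcal A$. □

## 3. Main results

The first theorem identifies the adaptive resolution in every dimension.

**Theorem 3.1.** *Let $d\ge2$, $\gamma>1$ and $\gamma_*=\min(\gamma,2)$.*

(a) *We have $\psi_n(\gamma)\ge c\varphi_n(\gamma)$ and $\psi(\hat f,\Sigma(\gamma,L))\le C(\log n/n)^{\gamma_*/(\gamma_*+s)}$.*

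(b) *Let $0<\psi_0\le\psi_1$. If some estimator satisfies both $\mathcal R(\tilde f,\mathcal Q,\psi_0)\le\varepsilon_0$ and $\mathcal R(\tilde f,\Sigma(\gamma,L),\psi_1)\le\varepsilon_0$, then*
$$\max(\psi_0,\delta^2)^{s/2}\,\psi_1^{\min(1,2/\gamma)}\ge c/n.\tag{3.1}$$
*In particular, $\psi(\tilde f,\Sigma(2,L))\le n^{-2/(d+1)+o(1)}$ implies $\psi(\tilde f,\mathcal Q)\ge n^{-2/(d+1)-o(1)}$.*

*Discussion 3.1.* For small $L_0$ the class $\mathcal Q$ lies in every $\Sigma(\gamma,L)$. So the saturation of the planar procedure at $n^{-2/3}$ is not a defect of its parallelogram windows. It is shared by every procedure that keeps the optimal exponent for $\gamma=2$. This contrasts with the logarithmic price usual in pointwise adaptation (Lepski, 1990).

Next we let the estimator depend on $\gamma$.

**Theorem 3.2.** *Let $\gamma>2$.*

(a) *If $d=2$, then*
$$\varphi_n(\gamma)\exp\Big(\frac{c\log n}{\log\log n}\Big)\le\psi_n(\gamma)\le n^{-2/3-c}.$$
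*Moreover, if $\psi_n(\gamma)\le\varphi_n(\gamma)n^{o(1)}$ for even one $\gamma>2$, then*
$$\sup_{\alpha\in\mathbb R}\ \min_{u=1,\dots,H}\|\alpha u^2\|\le H^{-1+o(1)}\qquad(H\to\infty).\tag{3.2}$$

(b) *If $d\ge3$, then $\psi_n(\gamma)\ge n^c\varphi_n(\gamma)$.*

(c) *In every dimension, $\psi_n(\gamma)\ge cn^{-2\gamma/(s\gamma+4)}$ for $\gamma\le4$, and $\psi_n(\gamma)\ge c\delta^{3\gamma/(\gamma+2)}$ for $\gamma\ge4$. For $d=3$ we also have $\psi_n(\gamma)\ge c\delta^2$.*

*Discussion 3.2.* The upper bound in (a) shows that the planar minimax resolution is better than the adaptive one by a power of $n$. Statement (3.2) is a classical conjecture. Heilbronn (1948) proved it with exponent $1/2$ in place of $1$, and Zaharescu (1995) with $4/7$. By (c), no amount of smoothness gives a resolution below the cube of the grid step, whereas the exponent of $\delta$ in $\varphi_n(\gamma)$ tends to $d$ as $\gamma\to\infty$.

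**Theorem 3.3.** *There is an absolute constant $d_0$ such that, for $d\ge d_0$ and $2\le\gamma\le4$,*
$$c\,n^{-\frac{2\gamma}{(d-1)\gamma+4}}\le\psi_n(\gamma)\le C\,n^{-\frac{2\gamma}{(d-1)\gamma+4}}\log^4n.$$

*Discussion 3.3.* Together with (3.1), this shows that for $d\ge d_0$ no estimator has the minimax exponent at two different values of $\gamma\in[2,4]$. Our value of $d_0$ is large, and we have not computed it. We do not determine the exponent for known $\gamma>2$ when $d<d_0$ or $\gamma>4$.

The upper bounds in Theorems 3.2 and 3.3 come from the following result.

**Theorem 3.4.** *There are absolute positive constants $d_0,c_1,C$, and constants $C_d$ depending only on $d$, with the following property. Let $\Lambda\subset\mathbb R^s\times\mathbb R$ be a lattice of covolume $\Delta$, let $K\ge1$ be an integer, and let $R\ge1$. Let $P_2$ and $P_3$ be a real quadratic and a real cubic form with*
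$$|P_2(x)|\le|x|^2,\qquad|P_3(x)|\le R^{-2}|x|^3.$$
*Let $D$ be a real polynomial of degree at most three with $D(0)=1$. Assume that either*

(a) *$d\ge d_0$ and $R^2\ge C_dK^{2s}\Delta$; or*

(b) *$d=2$, $P_3=0$ and $R\ge(2K\max(1,\Delta))^C$.*

*Then at least $K$ points of $\Lambda$ satisfy*
$$|x|\le R,\qquad|y-P_2(x)-P_3(x)|\le1,\qquad|D(x)|\ge c_1.\tag{3.3}$$

*Remark 3.1.* The dependence on $\Delta$ in (a) is sharp. For $\Lambda=2\mathbb Z^s\times N\mathbb Z$, $P_2=|x|^2$ and $P_3=0$, there is no nonzero solution with $|x|^2<N-1$.

The closest results we know concern values of nondegenerate quadratic forms: Bentkus and Götze (1997), Götze (2004), and Buterus, Götze, Hille and Margulis (2022). Our proof uses a version of the multiplicative inequality of Bentkus and Götze. It also follows the principle of Birch and Davenport (1958) that an inequality with too few solutions must be close to an integral equation.

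### 3.1. Proof of the upper bounds

Since $\Sigma(\gamma,L)\subset\Sigma(\gamma',CL)$ for $\gamma'\le\gamma$, Proposition 2.1 gives the upper bound in Theorem 3.1(a). It also gives the case $\gamma=2$ of Theorem 3.3.

Let $2<\gamma\le4$. We check the hypothesis of Proposition 2.2. Change coordinates by
$$x=c\sqrt\eta\,x',\qquad y-\nabla P(0)\cdot x=\eta y'.$$
The grid becomes a lattice of covolume $\Delta\asymp n^{-1}\eta^{-1-s/2}$. For small $c$, the graph of $P$ becomes $y'=P_2(x')+P_3(x')$ with $|P_2|\le|x'|^2$ and $|P_3|\le\sqrt\eta\,|x'|^3$.

Put $R=c'\eta^{1/\gamma-1/2}$ with $c'$ small. Then $|x'|\le R$ implies $|x|\le h$. As $\eta\to0$, we have $R\ge1$ because $\gamma>2$, and $\sqrt\eta\le R^{-2}$ because $\gamma\le4$. The points (3.3) then lie in the cube and satisfy (2.1).

Condition (a) of Theorem 3.4 reads $\eta^{s/2+2/\gamma}\ge CK^{2s}/n$. It holds for $\psi=Cn^{-2\gamma/(s\gamma+4)}\log^4n$, which gives the upper bound in Theorem 3.3.

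For $d=2$ we may assume $\gamma\le3$, so that $P_3=0$. With $\psi=n^{-2/3-\kappa}$ we have $\Delta\asymp n^{3\kappa/2}$ and $R\ge cn^{(2/3)(1/2-1/\gamma)}$. Condition (b) holds for small $\kappa>0$, which gives the upper bound in Theorem 3.2(a). □

## 4. Lattice points near a curved edge

In this section we prove Theorem 3.4. By a *solution* we mean a lattice point satisfying the first two conditions in (3.3). Two lemmas will take care of the third.

**Lemma 4.1.** *If a polynomial $p$ has degree at most $k$ and $p(0)=1$, then at least $K$ integers $1\le j\le(k+1)^2K$ satisfy $|p(j)|\ge2^{-k-1}$.*

*Proof.* The difference of $p$ of order $k+1$ with step $i$ vanishes, so one of $i,2i,\dots,(k+1)i$ qualifies. Let $i$ run from $1$ to $(k+1)K$. Each $j$ arises at most $k+1$ times. □

Call $v\in\Lambda\setminus\{0\}$ *flat* if $v,2v,\dots,16Kv$ are all solutions. By Lemma 4.1, the theorem holds whenever a flat vector exists.

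The next lemma is a known Bernstein inequality for algebraic functions; see Roytwarf and Yomdin (1997). We include a short proof.

**Lemma 4.2.** *Let $\Psi$ be holomorphic in $|\tau|<4$, and let $p(\tau,\Psi(\tau))\equiv0$ for a nonzero polynomial $p$ of degree at most $k$. Then $\max_{|\tau|\le2}|\Psi|\le C(k)\max_{[0,1]}|\Psi|$.*

*Proof.* Otherwise there are $\Psi_j$ and $p_j$ such that $\max_{|\tau|\le2}|\Psi_j|=1$, $\Psi_j\to0$ on $[0,1]$, and $p_j\to p\ne0$. Let $\Gamma$ consist of a circle $|\tau|=r\in(2,4)$ and a path joining it to the disc $|\tau|\le2$. Choose it to avoid the zeros of the leading coefficient of $p(\tau,w)$ as a polynomial in $w$.

For some $M>1$, the polynomial $p$ has no zeros on $\Gamma\times\{|w|=M\}$. The same then holds for $p_j$ with $j$ large. Since $\Gamma$ is connected, $|\Psi_j|<M$ on $\Gamma$, and hence on $|\tau|\le r$. By Montel's theorem a subsequence converges locally uniformly in $|\tau|<r$. The limit vanishes on $[0,1]$ but not on $|\tau|\le2$, a contradiction. □

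### 4.1. The planar case

We prove part (b). Write $P_2=ax^2$. Passing to a sublattice, we may assume $\Delta\ge1$. Put $B=CK\Delta$ with $C$ large. All points constructed below have $|x|$ bounded by a fixed power of $B$, and hence by $R$.

If $|a|\le B^{-7}$, a nonzero lattice vector with $|y|\le1/B$ and $|x|\le B\Delta$ is flat. So let $|a|>B^{-7}$. Choose a primitive $v=(x_v,y_v)\in\Lambda$ with $|x_v|\le1/B$ and $|y_v|\le B\Delta$. Let $\omega$ be a large absolute constant.

*Case 1: $|x_v|\le B^{-\omega}$.* We may assume $|y_v|>1/B$, since otherwise $v$ is flat. Complete $v$ to a basis by a vector $w$ with $|y_w|\le|y_v|$. Then $|x_w|\le B^2$.

Heilbronn's theorem gives $\min_{1\le u\le H}\|\alpha u^2\|\le H^{-1/3}$ for all $\alpha$ and all large $H$. First choose a positive integer $u_1\le B^{20}$ with $\|u_1y_w/y_v\|\le B^{-20}$, by Dirichlet's theorem. Then choose a positive integer $u_2\le B^{15}$ with $\|u_2^2u_1^2ax_w^2/y_v\|\le B^{-5}$. For $u=u_1u_2$ there are integers $m_1,m_2$ with
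$$|uy_w-m_1y_v|\le B^{-3},\qquad|au^2x_w^2-m_2y_v|\le B^{-3}.$$
They are bounded by a power of $B$ that does not depend on $\omega$. For $\omega$ large, the points
$$juw+(j^2m_2-jm_1)v,\qquad1\le j\le49K,$$
are therefore distinct solutions. The value of $D$ at them is a polynomial in $j$ of degree at most six, and Lemma 4.1 applies.

*Case 2: $|x_v|>B^{-\omega}$.* Here we use the tangent line device of Bambah and Chowla (1947). Complete the basis by $w$ with $x_w=\theta x_v$, $|\theta|\le1/2$. The primitive vectors $w+jv=(x_j,y_j)$, $j=1,\dots,4$, have slopes
$$\frac{y_j}{x_j}=\frac{y_v}{x_v}\pm\frac{\Delta}{(j+\theta)x_v^2},\qquad\text{where }\Big|\frac{y_v}{x_v}\Big|\le\frac\Delta{x_v^2}.$$
The parabola has these slopes at $t_j=y_j/(2ax_j)$. With $X=\Delta/(|a|x_v^2)$, the $t_j$ lie in $[-2X,2X]$ and are at least $X/40$ apart. By Lagrange interpolation, $|D(t_j)|\ge c\max_{[-3X,3X]}|D|$ for some $j$. By Markov's inequality, $|D|\ge c_1$ within distance $c'X$ of this $t_j$.

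The lattice lies on lines parallel to $(x_j,y_j)$. On each of them
$$ax^2-y=a\big((x-t_j)^2-\beta\big),$$
where $\beta$ runs through an arithmetic progression with difference $\Delta/|ax_j|$. Take the $K$ lines with $0\le\beta<K\Delta/|ax_j|$. On each, take the lattice point with $x$ nearest to $t_j+\sqrt\beta$. Then
$$|ax^2-y|\le2\sqrt{K\Delta|x_j|}+x_j^2\le1,\qquad|x-t_j|\le\sqrt\beta+|x_j|\le c'X.$$
These $K$ points satisfy (3.3). □

### 4.2. An alternative for quadratic polynomials

In this subsection and the next, $k$ is fixed, all constants depend only on $k$, and $B$ is a sufficiently large parameter. We write $X\preceq X'$ if $X\le B^CX'$.

For $z=(u,m)\in\mathbb R^{k-1}\times\mathbb R$, consider
$$F(z)=Q(z)+b\cdot u-Nm.\tag{4.1}$$
We make the following assumptions.

- $Q$ is a real quadratic form, and the coefficients of $Q$ and $b$ are at most $B$ in modulus.
- $Q(z)\ge|z|^2/B$ on a real subspace $E\subset\mathbb R^{k-1}\times\{0\}$.
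- $N\ge\rho^2$, where $\rho\ge B^\omega$ and $\omega=\omega(k)$ is sufficiently large.
- $D$ is a real polynomial in $z$ of degree at most three with $D(0)=1$.

The exponents hidden in $\preceq$ never depend on $\omega$. Put $U=\sqrt{N\rho}/B\ge\rho$. Splitting vectors along $E$ and $E^\perp$, define the mutually dual norms
$$\|z\|_T^2=U^{-2}|z_E|^2+\rho^{-2}|z_\perp|^2,\qquad\|\zeta\|_*^2=U^2|\zeta_E|^2+\rho^2|\zeta_\perp|^2.$$
The unit ball $T$ of the first norm is a tube around $E$; we denote its volume by $|T|$. Distinct integer points are at least $\rho$ apart in the second norm. We write $\operatorname{dist}_*$ for the distance to $\mathbb Z^k$ in that norm.

**Proposition 4.1.** *Let $\dim E\ge16$ and $1/2\le\epsilon\le\rho$. Then at least one of the following holds.*

(i) *At least $\rho$ integer points of $2T$ satisfy $-\epsilon\le F\le0$ and $|D|\ge1/2$.*

(ii) *We have $\epsilon\preceq1$. Moreover, there are a number $\theta$ with $1\preceq\theta\preceq1$ and a quadratic polynomial $F_0$ with integer coefficients and $F_0(0)=0$ such that $\|\nabla(\theta F-F_0)\|_*\preceq1$ on $T$.*

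*Proof. Step 1: a patch on which $D$ is large.* Let $T'=\{u:(u,0)\in T\}$ and $\mathcal K=T'\times[-\epsilon,0]$. Note that $BU/N\le\rho^{-1/2}$. By the quadratic formula, the equation $F(u,m)=f$ has a root $m(u,f)$ that is holomorphic for complex $|u|\le10U$, $|f|\le10\rho$. It satisfies $m(0,0)=0$ and
$$m(u,f)=O(BU^2/N)=O(\rho/B).$$
For $(u,f)\in\mathcal K$ this root is real. It is the only root in $[-2\rho,2\rho]$, since $F$ is monotone in $m$ there.

Let $a$ be a point of $\mathcal K$ at which $\Psi(u,f)=D(u,m(u,f))$ has maximal modulus. Then $|\Psi(a)|\ge1$. For $a'\in\mathcal K$, the function $\tau\mapsto\Psi(a+\tau(a'-a))$ is holomorphic in $|\tau|<4$. Eliminating $m$ shows that it is algebraic of bounded degree. By Lemma 4.2 and Cauchy's estimate, $|\Psi|\ge1/2$ on $a+c_2(\mathcal K-a)$ for a constant $c_2\in(0,1/2)$.

Write this subset of $\mathcal K$ as $(u_0+c_2T')\times[f_0-\epsilon',f_0+\epsilon']$, where $\epsilon'=c_2\epsilon/2$. Put $z_0=(u_0,m(u_0,f_0))$ and $G=F-f_0$. Every integer point of $z_0+c_2T$ with $|G|\le\epsilon'$ has the properties in (i).

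*Step 2: exponential sums.* Fix a smooth function $0\le w_0\le1$ that is supported in $(-1,1)$ and equals one near $0$. Put $w(z)=w_0(\|z-z_0\|_T/c_2)$ and $\mathrm e(t)=e^{2\pi it}$. Let $A$ be the Hessian of $F$, and set
$$S(t)=\frac1{|T|}\sum_{z\in\mathbb Z^k}w(z)\mathrm e(tG(z)),$$
$$\mathcal B_t=\{h\in T\cap\mathbb Z^k:\operatorname{dist}_*(tAh)\le1\},\qquad\beta(t)=\#\mathcal B_t/|T|.$$
Clearly $\beta(t)\le C$. We claim that
$$|S(t)|^2\le C\beta(t),\qquad\beta(t)\beta(t')\le C\beta(t-t'),\qquad\beta(t)\preceq\Big(|t|+\frac1{|t|U^2}\Big)^{16}.\tag{4.2}$$

For $r\ge1$, the number of integer pairs $(h,\nu)$ with $\|h\|_T\le r$ and $\|tAh-\nu\|_*\le r$ is $O(r^{2k}\#\mathcal B_t)$. To see this, cover the body by $O(r^{2k})$ translates of the body with $r=1/2$ and take differences. Now expand $|S(t)|^2$. The phase $t(G(z+h)-G(z))$ is linear in $z$ with gradient $tAh$, so Poisson summation gives
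$$|S(t)|^2\le\frac C{|T|}\sum_{\|h\|_T\le1}\ \sum_\nu(1+\|tAh-\nu\|_*)^{-3k}.$$
Dyadic summation gives the first claim.

The differences $h-h'$ with $h\in\mathcal B_t$ and $h'\in\mathcal B_{t'}$ take $O(|T|)$ values. So one value has at least $c|T|\beta(t)\beta(t')$ representations $h_i-h_i'$. The vectors $h=h_i-h_1=h_i'-h_1'$ are distinct, lie in $2T$, and satisfy $\operatorname{dist}_*((t-t')Ah)\le4$. This gives the second claim.

For the third we may assume $0<|t|\le1$. Let $p=\dim E$, and cover $T$ by $O(|T|/U^p)$ translates of $\{|h_E|\le U,\ |h_\perp|\le1\}$. For $h\in\mathcal B_t$ in one translate, the integer point $\nu$ nearest to $tAh$ lies within $O(B)$ of a $p$-dimensional disc of radius $O(B|t|U)$. It therefore takes $\preceq(1+|t|U)^p$ values.

The difference $h$ of two such points with the same $\nu$ has $|h_\perp|\le2$ and $|(Ah)_E|\le2/(|t|U)$. Since $Q\ge|z|^2/B$ on $E$, this gives $|h_E|\preceq1+1/(|t|U)$. Hence
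$$\beta(t)\preceq U^{-p}(1+|t|U)^p\Big(1+\frac1{|t|U}\Big)^p\preceq\Big(|t|+\frac1{|t|U^2}\Big)^p.$$
As $\beta\le C$ and $p\ge16$, the third claim follows.

Put $W=N\rho=B^2U^2$, and let $0<\lambda\le1$. If $|S(t)|\ge\lambda$ and $|S(t')|\ge\lambda$, then (4.2) shows that either $|t-t'|\preceq\lambda^{-1/4}/W$ or $|t-t'|\succeq\lambda^{1/4}$. Cut $[-1/\epsilon',1/\epsilon']$ into $\preceq\lambda^{-1/4}$ intervals that are too short for the second option. We obtain
$$\operatorname{meas}\{|t|\le1/\epsilon':|S(t)|\ge\lambda\}\preceq\lambda^{-1/2}/W.\tag{4.3}$$

*Step 3: counting.* We use Selberg's function
$$\chi(x)=\frac{\sin^2\pi x}{\pi^2x^2(1-x^2)}.$$
It satisfies $\chi\le\mathbf 1_{[-1,1]}$. Its Fourier transform is Lipschitz, is supported in $[-1,1]$, and equals one at $0$. The number of points in (i) is therefore at least
$$\sum_zw(z)\chi(G(z)/\epsilon')=|T|\epsilon'\int\hat\chi(\epsilon't)S(t)\,dt.\tag{4.4}$$

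Let $I(t)=|T|^{-1}\int w(z)\mathrm e(tG(z))\,dz$. Rescale along the axes of $T$ so that $z_0+T$ becomes the unit ball. In the new coordinates $G/W$ vanishes at $0$, and it equals minus the last coordinate plus a polynomial with coefficients $O(1/B)$. So the image of the measure $w\,dz/|T|$ under $G/W$ has a uniformly smooth, compactly supported density, which is bounded below at $0$. This gives
$$|I(t)|\le C(1+W|t|)^{-3},\qquad\int I(t)\,dt\ge c/W.$$

The Euclidean gradient of $w\,\mathrm e(tG)$ is $O((1+W|t|)/\rho)$, so $S(t)-I(t)$ obeys the same bound. Put $t_0=\rho^{1/3}/W$, and note that $\epsilon't_0\le1/\rho$. It follows that the range $|t|\le t_0$ contributes at least $c'/W$ to the integral in (4.4).

By (4.3), the set where $|S(t)|\le\lambda$ contributes $\preceq\lambda^{1/2}/W$ in modulus. This is less than $c'/(2W)$ for a suitable $\lambda\succeq1$. If $|S(t)|\le\lambda$ for all $t_0\le t\le1/\epsilon'$, then (4.4) is at least $cU^{16}/W\ge\rho$, and (i) holds.

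Otherwise $|S(t)|\succeq1$ for some $t$ in this range. Since $tU^2\ge\rho^{1/3}/B^2$, the bounds (4.2) force $t\succeq1$. Hence $\epsilon\preceq1$. Also $t\le C$. We fix this $t$.

*Step 4: rational structure.* By (4.2), $\#\mathcal B_t\succeq|T|$. For a coordinate vector $e_i$, the translates $\mathcal B_t+je_i$ with $0\le j\le\rho$ lie in $2T$. Two of them with $j\preceq1$ must meet. This gives a positive integer $j_i\preceq1$ with $\operatorname{dist}_*(j_itAe_i)\le2$. Put $j=2\prod_ij_i$ and $\theta=jt$. Then
$$\theta A=2Z+A',\qquad\|A'e_i\|_*\preceq1,$$
with an integer matrix $Z$. The entries of $A'$ are $\preceq1/\rho$, so $Z$ and $A'$ are symmetric.

We show that
$$\|A'h\|_*\preceq1\qquad\text{for all }h\in T.\tag{4.5}$$
The set $\Omega=\mathcal B_t+[0,1)^k\subset2T$ has volume $\succeq|T|$. On it, $\operatorname{dist}_*(A'z)\le r$ for some $r\preceq1$. By Fubini's theorem there is $h_0$ such that $h_0+\tau h\in\Omega$ for a set of $\tau\in[0,1]$ of measure $\succeq1$.

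The segment $A'(h_0+\tau h)$ has length $\ell=\|A'h\|_*$. It meets at most $1+2\ell/\rho$ of the balls of radius $r$ about integer points, and it spends time at most $2r/\ell$ in each. Hence $1\preceq r/\ell+r/\rho$, which gives (4.5).

It remains to treat the linear term. Let $0<\kappa\le1/j$. For integer $z$ and integer $h\in\kappa T$, (4.5) gives
$$tG(z+jh)\equiv tG(z)+\theta\nabla F(z)\cdot h+O(B^C\kappa^2)\pmod1.$$
Also $w(z+jh)=w(z)+O(j\kappa)$. Shift the summation variable in $S(t)$ by $jh$, and average over $h$ with weights $w_0(\|h\|_T/\kappa)$. For a suitable $\kappa\succeq1$, the errors total at most $|S(t)|/2$. Hence for some integer $z_1\in2T$ the average of $\mathrm e(\theta\nabla F(z_1)\cdot h)$ has modulus $\succeq1$.

By Poisson summation, and since $\kappa\rho$ is large, this modulus is at most
$$C\sum_\nu\big(1+\kappa\|\theta\nabla F(z_1)-\nu\|_*\big)^{-3k}\le\frac{C'}{1+\kappa\operatorname{dist}_*(\theta\nabla F(z_1))}.$$
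So $\|\theta\nabla F(z_1)-\nu\|_*\preceq1$ for some $\nu\in\mathbb Z^k$. Take $F_0(z)=Zz\cdot z+(\nu-2Zz_1)\cdot z$. Then
$$\nabla(\theta F-F_0)(z)=\theta\nabla F(z_1)-\nu+A'(z-z_1),$$
and (ii) follows from (4.5). □

### 4.3. The rational case

We now show that the second alternative also produces solutions.

**Proposition 4.2.** *Under the assumptions of Section 4.2, with $\dim E\ge20$ and $\omega(k)$ sufficiently large, at least $B$ integer points of $2T$ satisfy $|F|\le1/2$ and $|D|\ge1/2$.*

*Proof.* Apply Proposition 4.1 with $\epsilon=1/2$. We may assume that (ii) holds. Then
$$|\theta F(z)-F_0(z)|\preceq\|z\|_T\qquad\text{on }T,\tag{4.6}$$
and the coefficients of $\theta F-F_0$ are $\preceq1/\rho$. Consequently $F_0=Q_0(z)+b_0\cdot u-N_0m$, where the coefficients of $Q_0$ and $b_0$ are $\preceq1$, $Q_0(z)\succeq|z|^2$ on $E$, and $\rho\le N_0\preceq N$.

We first construct $w_1,\dots,w_4\in\mathbb Z^{k-1}\times\{0\}$, of size $\preceq1$, with the following properties:

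- they are $Q_0$-orthogonal to each other and to $e_k$;
- $b_0\cdot w_i=0$;
- all $Q_0(w_i)$ equal the same positive integer $a$.

Multiply nine orthonormal vectors of $E$ by a large power of $B$ and round them to integer vectors. The form $Q_0$ is positive definite on their span. We choose the $w_i$ successively in this span. Each is subject to at most five linear conditions, which by Cramer's rule have four independent integer solutions of size $\preceq1$.

On these solutions, $Q_0(w)-\tau^2$ is an indefinite integral form in five variables. By Meyer's theorem it has a nontrivial integer zero. By Cassels (1955) it then has one bounded by a constant times the square of its largest coefficient. This gives $Q_0(w_i)=\tau_i^2>0$. Multiplying $w_i$ by $\prod_{j\ne i}\tau_j$ makes the four values equal.

The $Q_0$-orthogonal complement of the $w_i$ in $\mathbb R^{k-1}\times\{0\}$ has a basis of $k-5$ integer vectors of size $\preceq1$. Let $J$ be the matrix whose columns are these vectors and $e_k$, all multiplied by $a$. Its Gram determinant is at least one, so $|z|\preceq|Jz|\preceq|z|$. The polynomial $F_1=(F_0\circ J)/a$ has integer coefficients, and
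$$F_0\Big(Jz+\sum_{i=1}^4n_iw_i\Big)=a\Big(F_1(z)+\sum_{i=1}^4n_i^2\Big).\tag{4.7}$$

Since $\deg D\le3$, the average of $D(Jz+\sum n_iw_i)$ over all signed permutations of $(n_1,\dots,n_4)$ equals $D(Jz)+\lambda(z)\sum n_i^2$, where $\lambda$ is affine. Put $D_1=D\circ J-\lambda F_1$. Then $\deg D_1\le3$ and $D_1(0)=1$.

The polynomial $F_1$ has the form (4.1), with parameters $B_1=B^C$, $N_0$ and $\rho_1=\rho^{1/2}$. Its subspace is $E_1=J^{-1}E$, of dimension at least $16$. Let $T_1$ be the corresponding tube. Apply Proposition 4.1 to $F_1$ and $D_1$ with $\epsilon=\rho_1$. For $\omega$ large, this value of $\epsilon$ excludes (ii). We get at least $\rho_1\ge B$ integer points $z\in2T_1$ with
$$-\rho_1\le F_1(z)\le0,\qquad|D_1(z)|\ge1/2.$$

For each of them, Lagrange's theorem gives integers with $\sum n_i^2=-F_1(z)$. The above average then equals $D_1(z)$. After a signed permutation, the point $z'=Jz+\sum n_iw_i$ therefore satisfies $|D(z')|\ge1/2$. By (4.7), $F_0(z')=0$. Distinct points $z$ give distinct points $z'$.

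Finally, $JE_1\subset E$, and the long semi-axes of $T_1$ are $\preceq U\rho^{-1/4}$. Hence $\|z'\|_T\preceq\rho^{-1/4}$, and (4.6) gives $|F(z')|\preceq\rho^{-1/4}$. For $\omega$ large, $z'\in T$ and $|F(z')|\le1/2$. □

### 4.4. The case of a high dimension

We prove Theorem 3.4(a). The idea is to use only a bounded number of lattice vectors. The powers of their length lost in Proposition 4.2 are paid for by the remaining dimensions.

By Birch (1957), there is $r_0$ such that every rational cubic form in $r_0$ variables vanishes on a subspace of dimension $20$. By approximation and compactness of the Grassmannian, the same holds for real forms and real subspaces. Put $r=2r_0+1$ and $k=r+1$, and let $d>r$. Below, the exponents denoted by $C$ do not depend on $d$.

Let $\lambda_1\le\dots\le\lambda_d$ be the Euclidean successive minima of $\Lambda$. If $\lambda_1\le1/(50K)$, a shortest vector is flat. So assume $\lambda_1>1/(50K)$. Put
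$$\mu=\lambda_r,\qquad M=C_d'K(1+\mu),\qquad B=M^{4r+4},\qquad\rho=B^{\omega(k)},$$
where $C'_d$ is large. Then $M\le51C_d'K^2\mu$.

*Step 1: a nearly vertical vector.* The lattice points in a ball of radius $\mu/3$ lie in an affine subspace of dimension less than $r$, and they are $\lambda_1$-separated. So there are at most $M^r$ of them. The cylinder $\{|x|\le\mu,\ |y|\le\rho^2\}$ is covered by $M\rho^2$ such balls, so it contains at most $M^{r+1}\rho^2$ lattice points.

By van der Corput's theorem, the cylinder $\{|x|\le\mu,\ |y|\le M^{r+2}\rho^2\Delta\mu^{-s}\}$ contains more. If $C_d\ge(51C_d')^s$, then $\Delta\mu^{-s}\le M^{-s}R^2$. Hence there is $v=(x_v,N)\in\Lambda$ with
$$|x_v|\le\mu,\qquad\rho^2\le N\le M^{C-s}R^2.\tag{4.8}$$
In particular, $R^2\ge M^{s-C}$.

*Step 2: degenerate curvature.* Choose independent $v_1,\dots,v_r\in\Lambda$ of length at most $\mu$, and write $\sum u_iv_i=(x(u),y(u))$. Then $|x(u)|$ and $|y(u)|$ are at most $M|u|$.

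Suppose that the form $P_2(x(u))$ has two eigenvalues of modulus less than $1/B$. In their eigenplane choose a unit vector $e$ with $y(e)=0$. Minkowski's theorem gives a nonzero $u\in\mathbb Z^r$ within $M^{-2}$ of a point $\tau e$ with $|\tau|\le M^{2r}$. Then
$$|y(u)|\le M^{-1},\qquad|P_2(x(u))|\le2M^{-2},\qquad|x(u)|\le M^{2r+2}.$$
Since $M\ge64K$ and $R^2\ge M^{s-C}$, the vector $(x(u),y(u))$ is flat once $s$ exceeds an absolute constant.

*Step 3: the remaining case.* Now $P_2(x(u))$ has at least $r_0$ eigenvalues of the same sign and of modulus at least $1/B$. We may take them positive, by changing the signs of $y$, $P_2$, $P_3$ and then of $v$. In their eigenspace choose a subspace $E$ of dimension $20$ on which $P_3(x(u))$ vanishes.

Write $x=x(u)+mx_v$. Apply Proposition 4.2 to $D(x)$ and
$$F(u,m)=P_2(x)-y(u)-Nm.$$
We get at least $K$ integer points $(u,m)\in2T$ with $|F|\le1/2$ and $|D(x)|\ge1/2$. The corresponding lattice points $\sum u_iv_i+mv$ are distinct. Indeed, a coincidence would force $N\le4MU$, whereas $U\le N/B$.

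For each of these points, $x=x(u_E)+x'$ with $|x(u_E)|\le2MU$ and $|x'|\le4M\rho$. By (4.8), $U^2\le M^{C-s}R^2$. Since $P_3(x(u_E))=0$, it follows that
$$|x|^2\le M^{C'-s}R^2,\qquad|P_3(x)|=O\big(R^{-2}(MU)^2M\rho\big)\le M^{C'-s},$$
with $C'$ absolute. For $s\ge C'+1$ we get $|x|\le R$ and $|P_3(x)|\le1/2$, so (3.3) holds. □

## Appendix. Proof of the lower bounds

Suppose that two images differ at the origin and at no other grid point. Then every estimator errs with probability at least $\Phi(-1/(2\sigma))>\varepsilon_0$ under one of them. All the bounds below come from such pairs.

Fix a smooth function $\phi$ supported in the unit ball, with $0\le\phi\le1=\phi(0)$. Put $\phi_\psi(x)=\psi\phi(x/h)$, where $h=C_1\psi^{1/\gamma}$. Choose $C_1$ large and $c_0\le\min(1,L_0)$ small. Then $P+\theta\phi_\psi\in\Sigma(\gamma,L)$ whenever $P$ is a quadratic polynomial with coefficients at most $c_0$, $|\theta|\le2$ and $\psi\le c_0$. Taking the pair $P\pm\phi_\psi$ gives the following criterion.

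**Lemma A.1.** *Let $P$ and $\psi$ be as above, with $P(0)=0$. If the origin is the only design point with $|x|\le h$ and $|y-P(x)|\le\psi$, then $\psi_n(\gamma)\ge\psi$.*

As in Spokoiny (1997), we use tangent planes of rational slope. For an integer $r\ge2$, put
$$q=r^s,\qquad\ell(x)=x_1+rx_2+\dots+r^{s-1}x_s.$$
The coefficients of $\ell/q$ are at most $1/r$. At a grid point, $y-\ell(x)/q$ is a multiple of $\delta/q$. If this multiple is zero and $|x|<r\delta$, then the point is the origin, as one sees by reducing modulo $r,r^2,\dots,r^s$ in turn.

*Proof of Theorem 3.1.* For the lower bound in (a), take $\psi=c\varphi_n(\gamma)$, $r=\lfloor h/\delta\rfloor+1$ and $P=\ell/q$. Then $r\to\infty$ because $\gamma>1$, and $\psi<\delta/q$ for small $c$. Lemma A.1 applies.

For (b), suppose that (3.1) fails with a small $c$. Then $\psi_1\le c_0$. Put $r=\lceil c_0^{-1}\max(1,\sqrt{\psi_0}/\delta)\rceil$ and
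$$g_0(x)=\ell(x)/q+c_0|x|^2-\psi_0,\qquad g_1=g_0+2\phi_{\psi_1}.$$
Then $g_0\in\mathcal Q$ with $g_0(0)=-\psi_0$, and $g_1\in\Sigma(\gamma,L)$ with $g_1(0)\ge\psi_1$. At a grid point where the two images differ,
$$c_0|x|^2-\psi_0<y-\ell(x)/q\le C\psi_1^{\min(1,2/\gamma)}.$$
Since (3.1) fails, both $\psi_0$ and the right side are less than $\delta/q$. So the middle term is zero. Then $c_0|x|^2<\psi_0$, whence $|x|<r\delta$, and the point is the origin. This contradicts the assumed risk bounds. The last assertion of (b) follows from (3.1) with $\gamma=2$, because $2/(d+1)<2/d$. □

*Proof of Theorem 3.2(c), and of (b) for $d\ge4$.* For $2\le\gamma\le4$, take $\psi_0=\psi_1$ in (3.1), with $L_0$ small. Since $\delta^{\gamma/2}\ge n^{-2\gamma/(s\gamma+4)}$ in this range, we get $\psi_n(\gamma)\ge cn^{-2\gamma/(s\gamma+4)}$. This is also the lower bound in Theorem 3.3.

For $\gamma\ge4$, take $\psi=c\delta^{3\gamma/(\gamma+2)}\le c\delta^2$ and $P(x)=2\psi\delta^{-2}|x|^2$. At grid points with $0<|x|\le h$ we have $2\psi\le P(x)\le\delta/2$, so Lemma A.1 applies.

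These two bounds exceed $\varphi_n(\gamma)$ by a power of $n$ when $(s-2)(\gamma-2)>0$ and when $(d-3)(\gamma-1)>0$, respectively. This proves (b) for $d\ge4$.

For $d=3$, take a prime $p\equiv3\pmod4$ of order $1/\delta$ with $p\ge1/(c_0\delta)$. Such a prime divides $k_1^2+k_2^2$ only if it divides both $k_1$ and $k_2$. So Lemma A.1 applies with $P(x)=|x|^2/(p\delta)$ and $\psi=\delta/(2p)$. □

The remaining bounds come from copying an arithmetic example into a thin layer around a rational plane. The copy has small enough curvature because $\gamma>2$.

**Lemma A.2.** *For $\gamma>2$ there are $c,\kappa>0$ such that the following holds for large $n$. Let $0<\alpha\le1$, $1\le H\le n^\kappa$ and $\eta\ge H^{-s}$. Suppose that $\|\alpha|u|^2\|\ge\eta$ for all $u\in\mathbb Z^s$ with $0<|u|\le H$. Then*
$$\psi_n(\gamma)\ge c(\eta H^s)^{\gamma/(\gamma+s)}\varphi_n(\gamma).$$

*Proof.* Let $\psi$ be the right side, and put $r=\lceil4h/(\delta H)\rceil$. Then $r\ge c'\delta^{-(\gamma-1)/(\gamma+s)}/H$, and $(\gamma-1)/(\gamma+s)>1/(s+2)$. For small $\kappa$ and $c$ we therefore have
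$$\delta r^{s+2}\to\infty,\qquad r\ge16H^3/\eta,\qquad q\psi/\delta<\eta/2.$$

Let $M$ be the matrix with columns $re_i-e_{i+1}$, where $e_{s+1}=0$. Its columns lie in the lattice $\{k\in\mathbb Z^s:q\mid\ell(k)\}$, and they generate it because $\det M=q$. Also $|M^{-1}x|\le2|x|/r$. Put
$$P(x)=q^{-1}\big(\ell(x)+\alpha\delta^{-1}|M^{-1}x|^2\big).$$
Its coefficients tend to zero.

Let $(\delta k,\delta j)$ be a grid point with $|x|\le h$ and $|y-P(x)|\le\psi$. Put $w=M^{-1}k$ and $m=\ell(k)-qj$. Then $|w|\le H/2$ and $|m+\alpha|w|^2|<\eta/2$, so $|m|\le H^2$. The vector $u=M^{-1}(k-me_1)$ is integral, and
$$|u-w|\le2H^2/r\le\eta/(8H).$$
Hence $|u|\le H$ and $|m+\alpha|u|^2|<\eta$. By assumption $u=0$. Then $m=0$, $k=0$ and $j=0$, and Lemma A.1 applies. □

*End of the proof of Theorem 3.2.* For $d=3$, take a prime $p\equiv3\pmod4$ with $n^\kappa/2\le p\le n^\kappa$. Lemma A.2 with $\alpha=\eta=1/p$ and $H=p-1$ gives (b).

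For $d=2$ we use the familiar scarcity of squares modulo a product of many primes. Let $b$ be the product of the first $t$ odd primes, with $t$ maximal subject to $b\le n^\kappa$. Then $t\ge c\log n/\log\log n$. Choose $a$ uniformly among the units modulo $b$.

For $j\ne0$, the congruence $au^2\equiv j\pmod b$ is solvable only if $aj$ is a quadratic residue modulo every prime that divides $b$ but not $j$. This has probability at most $2^{-t}|j|$. With $J=2^{t/2-1}$, these probabilities sum to at most $1/2$ over $0<|j|\le J$. For $j=0$ there is no solution with $0<u<b$, since $b$ is squarefree. So some $a$ satisfies $\|au^2/b\|\ge J/b$ for all $0<u<b$. Lemma A.2 with $H=b-1$ gives the lower bound in (a).

Finally, suppose that $\psi_n(\gamma)\le\varphi_n(\gamma)n^{o(1)}$. Given $H$, choose $n$ of order $H^{1/\kappa}$ with $n^\kappa\ge H$. For $\alpha\in(0,1]$, let $\eta=\min_{1\le u\le H}\|\alpha u^2\|$. Either $\eta<1/H$, or Lemma A.2 gives $\eta H\le H^{o(1)}$ uniformly in $\alpha$. This is (3.2). □

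## References

[1] Bambah, R.P. and Chowla, S. (1947). On numbers which can be expressed as a sum of two squares. *Proc. Nat. Inst. Sci. India* **13** 101–103.

[2] Bentkus, V. and Götze, F. (1997). On the lattice point problem for ellipsoids. *Acta Arith.* **80** 101–125.

[3] Birch, B.J. (1957). Homogeneous forms of odd degree in a large number of variables. *Mathematika* **4** 102–105.

[4] Birch, B.J. and Davenport, H. (1958). On a theorem of Davenport and Heilbronn. *Acta Math.* **100** 259–279.

[5] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

[6] Buterus, P., Götze, F., Hille, T. and Margulis, G. (2022). Distribution of values of quadratic forms at integral points. *Invent. Math.* **227** 857–961.

[7] Cassels, J.W.S. (1955). Bounds for the least solutions of homogeneous quadratic equations. *Proc. Cambridge Philos. Soc.* **51** 262–264.

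[8] Cassels, J.W.S. (1959). *An Introduction to the Geometry of Numbers.* Springer, Berlin.

[9] Götze, F. (2004). Lattice point problems and values of quadratic forms. *Invent. Math.* **157** 195–226.

[10] Hall, P. and Raimondo, M. (1997). Approximating a line thrown at random onto a grid. *Ann. Appl. Probab.* **7** 648–665.

[11] Hall, P. and Raimondo, M. (1998). On global performance of approximations to smooth curves using gridded data. *Ann. Statist.* **26** 2206–2217.

[12] Heilbronn, H. (1948). On the distribution of the sequence $n^2\theta$ (mod 1). *Quart. J. Math.* **19** 249–256.

[13] Kim, K. and Ohn, I. (2026). Rate-optimal neural boundary detection from unlabeled noisy images. arXiv:2606.00715.

[14] Korostelev, A. and Tsybakov, A. (1993). *Minimax Theory of Image Reconstruction.* Springer, New York.

[15] Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

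[16] Li, M. and Ghosal, S. (2017). Bayesian detection of image boundaries. *Ann. Statist.* **45** 2190–2217.

[17] Mammen, E. and Tsybakov, A.B. (1995). Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.* **23** 502–524.

[18] Polzehl, J. and Spokoiny, V. (2003). Image denoising: pointwise adaptive approach. *Ann. Statist.* **31** 30–57.

[19] Roytwarf, N. and Yomdin, Y. (1997). Bernstein classes. *Ann. Inst. Fourier* **47** 825–858.

[20] Spokoiny, V.G. (1997). Image denoising: pointwise adaptive approach. Preprint, Weierstrass Institute, Berlin.

[21] Zaharescu, A. (1995). Small values of $n^2\alpha$ (mod 1). *Invent. Math.* **121** 379–388.
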